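# Beating the Optimal Controller in Markov Jump Systems: A Fourth-Moment Threshold for Pathwise Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive controller is expected to pay for learning. For Markov jump linear systems (MJSs), Sattar et al. bound this price by $\tilde O(\sqrt T)$. Their guarantee for the realized cost, however, assumes that the optimal closed loop is stable under every switching sequence. We determine what happens without this assumption, comparing the learner with the optimal controller on the same noise and modes. The answer depends on the number $\alpha>2$ of stable moments of the optimal closed loop. For almost every MJS with $\alpha>4$, every learner suffers regret at least $T^{1/2-o(1)}$ almost surely. For almost every MJS with $\alpha<4$, the best regret is *negative* and equals $-T^{2/\alpha+o(1)}$. One algorithm attains both rates, given only an initial stabilizing controller. The negative bound holds at all large times when there are at least as many inputs as states, and at all but $O(\log^3T)$ of the first $T$ times otherwise. Knowing the system does not improve its exponent. With known input matrices, the threshold moves from the fourth moment to uniform stability.

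## 1 Introduction

The regret of an adaptive controller measures how much it loses by not knowing the plant. For linear time-invariant (LTI) systems with quadratic cost, the optimal order is $\sqrt T$ [17]. Luck offers little relief in the time-invariant setting: in the continuous-time problem, no competitor can stay ahead of the optimal regulator by more than $O(\log T)$ along a sample path [3].

Sattar, Du, Tarzanagh, Balzano, Ozay and Oymak [15] extended the $\tilde O(\sqrt T)$ upper bound to MJSs, whose dynamics switch according to an observed Markov chain. They stress that the optimal closed loop of an MJS need only be mean-square stable, so an unlucky run of modes can make the state very large. Accordingly, their general theorem concerns a conditionally expected cost. Their theorem on the realized cost [15, Theorem 4] requires uniform stability.

One might expect large excursions to make regret worse. We show that a learner can profit from them. When the state has size $H$, changing the input by $v$ costs about $\|v\|^2$ on average. It also places a fair bet of size $H\|v\|$ on the next modes. Excursions reach $H\approx T^{1/\alpha}$ by time $T$, so a controller can place nearly free bets of size up to $T^{2/\alpha}$. This exceeds the $\sqrt T$ price of learning exactly when $\alpha<4$.

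**Contributions:** We identify the sign and exponent of the optimal almost sure regret, for almost every MJS in every dimension.

- **Negative regret.** If $\alpha<4$, Algorithm 1 beats the optimal controller by $T^{2/\alpha-o(1)}$ with probability one (Theorem 3). It knows neither the dynamics, the transition matrix, nor $\alpha$. With at least as many inputs as states, its regret tends to $-\infty$.
- **Matching lower bounds.** No policy gains more than $T^{2/\alpha+o(1)}$ (Theorem 1). If $\alpha>4$, every learner loses $T^{1/2-o(1)}$ on almost every system (Theorem 2).
- **An exact trade-off.** Suppose the total squared deviation from the optimal feedback is limited to $T^\gamma$, with $1/2<\gamma\le2/\alpha$. Then the best regret is $-T^{1/\alpha+\gamma/2+o(1)}$.
- **Partial knowledge.** With known input matrices, polynomially negative regret is generically attainable if the optimal closed loop has joint spectral radius above one. It is impossible if that radius is below one (Corollary 2).

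## 2 Related Work

• **Adaptive control of MJSs:** The closest work is [15], from which we take the model, the initial stabilizing controller, and epoch-based certainty equivalence. Sayedana et al. [16] prove a square-root bound relative to a subset of the sample space. Neither work gives a regret lower bound.

• **Regret for LTI systems:** Our regret is the one used by Faradonbeh et al. [7] and Wang and Janson [19]. Lower bounds in expectation appear in [17, 20], and Liu [10] studies the boundary between logarithmic and square-root rates. Theorem 2 uses the perturbation direction of [17]. Its "almost every parameter" form follows the tradition of Rissanen [13]. Reverting to a safe action when signals become large is a device from [11, 19].

• **Pathwise optimality:** Presman [12] and Belkina, Kabanov and Presman [3] bound how far the optimal regulator can be outperformed on a sample path under additive noise. Theorems 1 and 3 give the sharp counterpart for MJSs. To our knowledge, negative polynomial regret has not been shown for this problem, even with known dynamics.

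• **Heavy tails and gambling:** Power tails of random linear recursions go back to Kesten [9]; see [6] for Markov coefficients. Our bets adapt two classical ideas, the doubling strategy [8] and the rolling over of debt [2].

**Table 1.** Comparison with earlier results.

| Model | Reference | Quantity | Condition | Result |
|---|---|---|---|---|
| LTI | [17] | expected regret | stabilizable | $\Omega(\sqrt T)$ |
| LTI | [7] | pathwise regret | stabilizable | $\tilde O(\sqrt T)$ |
| MJS | [15] | conditional mean cost $-\,TJ^\star$ | mean-square stability | $\tilde O(\sqrt T)$ |
| MJS | [15] | realized cost $-\,TJ^\star$ | uniform stability | $\tilde O(\sqrt T)$ |
| MJS | **This paper** | pathwise regret | $\alpha>4$ | $T^{1/2+o(1)}$, optimal |
| MJS | **This paper** | pathwise regret | $\alpha<4$ | $-T^{2/\alpha+o(1)}$, optimal |

## 3 Preliminaries and Problem Setup

**Notations:** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|x\|_Q^2=x^\top Qx$, and $Y^+=\max\{Y,0\}$. Constants $C,c>0$ and $\varrho\in(0,1)$ may depend on the system and the initial controller, and may change between lines.

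The statement $Y_T\le T^{a+o(1)}$ means that almost surely, for each $\epsilon>0$, we have $Y_T\le T^{a+\epsilon}$ for all large $T$. We define $Y_T\ge T^{a-o(1)}$ likewise, and an equality means both bounds. Bounds with a minus sign refer to $-Y_T$.

### 3.1 Markov Jump Linear Systems

Consider
$$x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t+w_t,\qquad x_0=0,\tag{3.1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, and i.i.d. noise $w_t\sim\mathcal N(0,I)$. The mode $\omega_t\in\{1,\dots,s\}$ is a Markov chain independent of the noise. Its transition matrix is $\Pi$, with smallest entry $\underline\pi$. We write $\theta=(A_{1:s},B_{1:s},\Pi)$. The cost is $c_t=\|x_t\|^2_{Q_{\omega_t}}+\|u_t\|^2_{R_{\omega_t}}$, with known cost matrices.

A *policy* chooses $u_t$ from the states and modes up to time $t$, and from independent random seeds. Let $\mathcal F_t$ be generated by the modes and seeds up to $t$ and the noise before $t$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

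**Assumption 1.** We have $s\ge2$, $\underline\pi>0$ and $Q_i,R_i\succ0$. The MJS is mean-square stabilizable.

The coupled Riccati equations then have a unique stabilizing solution $P_i\succ0$, and $x^\top P_ix$ is the optimal noiseless cost from $(x,i)$ [5, Chapter 4 and Appendix A]. Let $K_i$ be the optimal gains, and put
$$L_i=A_i+B_iK_i,\qquad\varphi_i=\sum_j\Pi_{ij}P_j,\qquad M_i=Q_i+K_i^\top R_iK_i.$$
The Riccati equations read
$$P_i=M_i+L_i^\top\varphi_iL_i,\qquad R_iK_i+B_i^\top\varphi_iL_i=0.\tag{3.2}$$
In particular, $L_i=(I+B_iR_i^{-1}B_i^\top\varphi_i)^{-1}A_i$ has the same rank as $A_i$.

Perturbing the state-input pair $(y,K_iy)$ by $(e,K_ie+b)$ changes the cost, to first order, by twice the quantity
$$\lambda_i(y,e,b):=y^\top M_ie+y^\top K_i^\top R_ib=y^\top P_ie-(L_iy)^\top\varphi_i(L_ie+B_ib).\tag{3.3}$$
The second equality follows from (3.2).

**Definition 1 (Moment index).** Let $\Phi_{t,t'}=L_{\omega_{t-1}}\cdots L_{\omega_{t'}}$ and $m_k(a)=\max_i\mathbb E[\|\Phi_{k,0}\|^a\mid\omega_0=i]$. The moment index is
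$$\alpha=\sup\{a\ge2:\ m_k(a)<1\text{ for some }k\}.$$

Mean-square stability and continuity in $a$ give $\alpha\in(2,\infty]$. Since $m_{k+l}\le m_km_l$, Jensen's inequality shows that $m_k(a)$ decays exponentially for every $a<\alpha$. We set $1/\infty=0$.

**Definition 2 (Regularity).** The MJS is *regular* if every $A_i$ is invertible and the following holds.

- If $p\ge n$: every $B_i$ has rank $n$, and $P_1-P_2$ is invertible.
- If $p<n$: the pair $(\Gamma,[\,0\ \ B_1^\top])$ is observable, where
$$\Gamma=\begin{bmatrix}L_1&0\\L_1^{-\top}(\varphi_1-P_1)&L_1^{-\top}\end{bmatrix}.$$

**Proposition 1.** Fix $n,p,s,\Pi,Q_{1:s},R_{1:s}$. Let $\Theta$ be the open set of stabilizable $(A_{1:s},B_{1:s})$.

(a) Lebesgue-almost every system in $\Theta$ is regular.

(b) Let $\rho_4$ be the spectral radius of the matrix with $(j,i)$ block $\Pi_{ij}L_i^{\otimes4}$. Then $\alpha<4$ if and only if $\rho_4>1$, and $\alpha>4$ if and only if $\rho_4<1$. Both sets are open and nonempty, and $\{\alpha=4\}$ is null.

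(c) We have $\alpha=\infty$ if the joint spectral radius of $L_{1:s}$ is below one, and $\alpha<\infty$ if it is above one.

### 3.2 Pathwise Regret

Let $x^\star_t,u^\star_t,c^\star_t$ be generated by the optimal gains on the same noise and modes. The *pathwise regret* and the *deviation energy* are
$$\mathcal R_T=\sum_{t<T}(c_t-c_t^\star),\qquad E_T=\sum_{t<T}\|u_t-K_{\omega_t}x_t\|^2.$$
The random regret of [15] is $\sum_{t<T}c_t-TJ^\star$, where $J^\star$ is the optimal average cost. Thus $\mathcal R_T$ is the learner's random regret minus that of the optimal controller. The subtraction removes fluctuations that the optimal controller itself suffers.

## 4 Regret Lower Bounds

The first bound applies even to policies designed with full knowledge of the system.

**Theorem 1 (Largest possible gain).** Under Assumption 1, every policy satisfies
$$\mathcal R_T\ge-T^{2/\alpha+o(1)}.$$
If $E_T\le T^{\gamma+o(1)}$ for some $\gamma\ge0$, then also $\mathcal R_T\ge-T^{1/\alpha+\gamma/2+o(1)}$.

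**Theorem 2 (Price of learning).** In the setting of Proposition 1, fix a policy that does not depend on $(A_{1:s},B_{1:s})$. For almost every system in $\Theta$ with $\alpha>4$,
$$\mathcal R_T\ge T^{1/2-o(1)}.$$

**Proof sketch.** Expand the cost around the optimal trajectory. The quadratic part $S_T$ is nonnegative. Up to a boundary term, the linear part is a martingale of size about $T^{1/\alpha}\sqrt{S_T}$, which gives Theorem 1. A policy with $S_T\ll\sqrt T$ cannot distinguish many systems whose optimal gains differ. Hence it can be that accurate only on a null set of systems. Appendix B has the complete proofs. ∎

## 5 Adaptive Control with Negative Regret

### 5.1 Betting on the Modes

During a large excursion the additive noise is negligible. A small input perturbation $b_k$ is then described by
$$y_{k+1}=L_{i_k}y_k,\qquad e_{k+1}=L_{i_k}e_k+B_{i_k}b_k,\qquad g_{k+1}=g_k+\lambda_{i_k}(y_k,e_k,b_k),\tag{5.1}$$
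with $\|y_0\|=1$, $e_0=0$ and $g_0=0$. Here $i_k$ is the mode, $e_k$ is the displacement of the state, and $2g_k$ is the first-order change in cost. We want to reach $e_k=0$ and $g_k\le-1$, so that cost has been saved and no displacement remains.

**Rule for $p<n$.** Divide time into rounds of $2n$ steps. At the start of a round, compute the least-norm inputs that would bring $(e,g)$ to $(0,-1)$ if all $2n$ modes were $1$. Apply these inputs whatever the modes are.

**Rule for $p\ge n$.** At step $k$, write $i=i_k$ and $y=L_iy_k$. Set
$$f_0=\frac{\varphi_iy}{\|\varphi_iy\|}\pm\frac{(P_1-P_2)y}{\|(P_1-P_2)y\|},\qquad f=\frac{f_0}{\min\{\|\varphi_iy\|,\ \underline\pi\|(P_1-P_2)y\|\}}.$$
The sign is chosen so that the two summands have a nonnegative inner product. With $Y_k=1+g_k+y_k^\top P_ie_k$, apply
$$b_k=B_i^\dagger(Y_k^+f-L_ie_k).$$

The second rule saves cost now and leaves a displacement to be paid for later. After an unfavorable mode it defers a larger amount, and after a favorable mode it settles. A loss is therefore never realized while the bet is open.

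**Lemma 1 (Betting).** Let $\theta$ be regular and satisfy Assumption 1. Run (5.1) and the appropriate rule with any model in a small neighborhood of $\theta$, while the modes follow the true chain. Uniformly over the model, $y_0$ and $i_0$:

(a) $\|y_k\|+\|e_k\|+\|b_k\|+|g_k|\le C^{k+1}$ on every mode sequence.

(b) $\mathbb P(e_\ell=0,\ g_\ell\le-1)\ge1-Ce^{-c\ell}$.

(c) If $p\ge n$, then $g_k\le-1$ for all $k\ge1$ on every mode sequence.

### 5.2 Regret Analysis

Set $\beta=1/2$ if $B_{1:s}$ is unknown, and $\beta=0$ if it is known.

> **Algorithm 1: Adaptive MJS-LQR with betting**
>
> **Input:** mean-square stabilizing gains $K^{(0)}_{1:s}$ and a parameter $\gamma\in(\beta,1]$.
>
> Use $K^{(0)}$ for $t<2^{10}$. For $q\ge10$, epoch $q$ is $[2^q,2^{q+1})$. Put $t_q=2^q+\lceil2^{\beta q}\rceil+q^2$ and $\ell_q=\lceil q^{1/4}\rceil$.
>
> 1. **Explore.** For $2^q\le t<t_q$, apply $u_t=K^{(0)}_{\omega_t}x_t+z_t$ with i.i.d. $z_t\sim\mathcal N(0,I)$.
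> 2. **Estimate.** Let $I_q=[2^q,t_q)$ if $\beta=1/2$, and $I_q=[1,t_q)$ if $\beta=0$. From the transitions at times in $I_q$, form $\hat\theta_q$ by mode-wise least squares and empirical transition frequencies. If it is undefined, is not regular, or violates Assumption 1, use $K^{(0)}$ for the rest of the epoch. Otherwise compute its optimal gains $\hat K$ and set $H=2^{\sqrt q}$.
> 3. **Control.** For $t_q\le t<2^{q+1}$:
>    - If no session is running, $t\le\frac74 2^q$ and $\|x_t\|\ge H$, start a *session* $[\tau,\tau+\ell_q)$ at $\tau=t$. Set $H=2\|x_\tau\|$ and $\kappa=2^{-\sqrt q}\min\{\|x_\tau\|,2^{\gamma q/2}\}$. Run (5.1) with model $\hat\theta_q$, $y_0=x_\tau/\|x_\tau\|$ and $i_k=\omega_{\tau+k}$.
>    - Propose $u=\hat K_{\omega_t}x_t+\kappa b_{t-\tau}$ during a session, and $u=\hat K_{\omega_t}x_t$ otherwise.
>    - If $\|x_t\|+\|u\|\le2^q$, apply $u$. Otherwise *abort* and use $K^{(0)}$ for the rest of the epoch.

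Let $\mathcal X=\emptyset$ if $p\ge n$. If $p<n$, let $\mathcal X$ be the set of times that belong to sessions.

**Theorem 3 (Optimal pathwise regret).** Suppose the MJS is regular and Assumption 1 holds. Algorithm 1 satisfies $E_T\le T^{\gamma+o(1)}$ and the following.

(a) If $2/\alpha\le\beta$, then $\mathcal R_T\le T^{\beta+o(1)}$.

(b) If $2/\alpha>\beta$, then as $T\to\infty$ outside $\mathcal X$,
$$\mathcal R_T=-T^{\nu+o(1)},\qquad\nu=\frac1\alpha+\min\Big\{\frac1\alpha,\frac\gamma2\Big\}.$$

Moreover, $|\mathcal X\cap[0,T]|=O(\log^3T)$ and $\mathbb P(T\in\mathcal X)\to0$.

**Proof sketch.** Subtract the planned displacements from the trajectory. What remains behaves like certainty equivalent control and has regret at most $T^{\beta+o(1)}+T^{\beta/2+1/\alpha+o(1)}$. By Lemma 1, only finitely many sessions fail. Every late session saves at least $\kappa\|x_\tau\|$, and each late epoch has a session with $\|x_\tau\|\approx T^{1/\alpha}$. Appendix C has the complete proof. ∎

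By Theorem 1, the exponent $\nu$ is optimal among all policies with $E_T\le T^{\gamma+o(1)}$.

### 5.3 Two Special Cases

Taking $\gamma=1$ and combining the three theorems with Proposition 1 gives the following. Negative rates are understood outside $\mathcal X$.

**Corollary 1 (Unknown dynamics).** For almost every system stabilized by $K^{(0)}$, Algorithm 1 achieves
$$\mathcal R_T=\begin{cases}T^{1/2+o(1)}&\text{if }\rho_4<1,\\-T^{2/\alpha+o(1)}&\text{if }\rho_4>1.\end{cases}$$
No policy improves either exponent on a set of positive measure.

**Corollary 2 (Known input matrices).** Let the MJS be regular and $B_{1:s}$ be known. If $L_{1:s}$ has joint spectral radius above one, then $\alpha<\infty$ and Algorithm 1 achieves the optimal rate $\mathcal R_T=-T^{2/\alpha+o(1)}$. If the radius is below one, it achieves $|\mathcal R_T|\le T^{o(1)}$, and no policy gains a positive power of $T$.

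## 6 Discussion

### 6.1 An Explicit Example

Take the scalar system of [15, Figure 1], with $A_1=1.2$, $A_2=0.7$, and transition rows $(0.6,0.4)$ and $(0.3,0.7)$. Add $B_i=Q_i=1$ and $R_i=4000$.

The zero input is stabilizing, and its coupled Lyapunov equations give $P_1<264$ and $P_2<61$. Hence $\varphi_1<200$ and
$$L_1=\frac{1.2}{1+\varphi_1/4000}>\frac87,\qquad\rho_4\ge0.6\,(8/7)^4>1.$$
We also have $P_i=1+A_i^2R_i\varphi_i/(R_i+\varphi_i)$. If $P_1=P_2$, then $\varphi_1=\varphi_2$, which would force $A_1^2=A_2^2$. So the system is regular.

On this system and all nearby ones, Algorithm 1 satisfies $\mathcal R_T/\sqrt T\to-\infty$ almost surely.

### 6.2 Realized and Expected Cost

Every policy has $\mathbb E\mathcal R_T\ge-C$ (Appendix B.1), so the optimal controller remains optimal in expectation. The savings are balanced by rare and costly failed sessions. These matter in expectation, but almost surely occur only finitely often.

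It follows that when $\alpha<4$, an almost sure or fixed-confidence bound on pathwise regret does not measure the price of learning. For that purpose it should be accompanied by a bound on $E_T$, or on a conditional expectation as in [15].

## 7 Conclusions

For generic MJSs, the square-root rate is optimal for pathwise regret exactly when the optimal closed loop is stable in the fourth moment. Beyond that threshold the optimal regret changes sign. Our results are asymptotic, and the algorithm is not tuned for short horizons. We do not know whether the exceptional times can be removed when $p<n$, and we have not treated transition matrices with zero entries.

## Appendix A. Preliminaries

We use three published facts.

**(F1)** [4] Let $N_T$ be a sum of adapted increments with zero conditional means. Let $\langle N\rangle_T<\infty$ be the sum of their conditional variances. Then $N_T=O((1+\langle N\rangle_T)^{1/2+\epsilon})$ almost surely, for each $\epsilon>0$.

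**(F2)** [14] Let $V_t,a_t,b_t\ge0$ be adapted, with $\mathbb E_tV_{t+1}\le V_t-a_t+b_t$. Then $\sum a_t<\infty$ almost surely on $\{\sum b_t<\infty\}$.

**(F3)** [1, Theorem 1] Let $\zeta_t$ be adapted and $V=I+\sum_{t<T}\zeta_t\zeta_t^\top$. For each coordinate $j$, with probability at least $1-\delta$,
$$\Big\|\sum_{t<T}\zeta_tw_{t,j}\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta).$$

We also use that $P_i$ and $K_i$ are real analytic in $\theta$. Indeed, the derivative of the Riccati map in $P$ is $X\mapsto(L_i^\top\sum_j\Pi_{ij}X_jL_i)_i$, which has spectral radius below one. The implicit function theorem therefore applies.

### A.1 Supporting Lemmas

**Lemma 2 (Drift).** Let $L'_{1:s}$ be mean-square stable. There are $P_i'\succeq I$ with the following property. If $y_{t+1}=L'_{\omega_t}y_t+\xi_t+\chi w_t$, with $y_t,\xi_t$ adapted and $\chi\in\{0,1\}$, then $W_t=y_t^\top P'_{\omega_t}y_t$ satisfies
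$$\mathbb E_tW_{t+1}\le\varrho W_t+C\|\xi_t\|^2+C\chi.$$

*Proof.* Solve the coupled Lyapunov equations $P_i'=I+L_i'^\top(\sum_j\Pi_{ij}P_j')L_i'$. Expand $\mathbb E_tW_{t+1}$ and bound the cross term by $\frac12\|y_t\|^2+C\|\xi_t\|^2$. ∎

The next lemma is a standard small-ball estimate; compare [15, 18].

**Lemma 3 (Excitation).** Let $J$ be a deterministic interval of $N$ positive times, and let $\zeta_t\in\mathbb R^d$ be adapted. Suppose that, given $\mathcal F_{t-1}$, the vector $\zeta_t$ is Gaussian with identity covariance and is independent of $\omega_t$. For $H\ge1$ and $c_0=\underline\pi/32$,
$$\mathbb P\Big(\max_{t\in J}\|\zeta_t\|\le H,\ \sum_{t\in J:\,\omega_t=i}\zeta_t\zeta_t^\top\not\succeq c_0NI\Big)\le(5H)^de^{-cN}.$$

*Proof.* For a unit vector $a$, the event $\{\omega_t=i,\ |a^\top\zeta_t|\ge1\}$ has conditional probability at least $0.3\underline\pi$. By Azuma's inequality, it occurs at least $\underline\pi N/8$ times, except with probability $e^{-cN}$. Take a union bound over a $1/(2H)$-net of the sphere with at most $(5H)^d$ points. Passing to a nearest net point changes $a^\top\zeta_t$ by at most $1/2$. ∎

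**Lemma 4 (Excursions).** Put $X_T=1+\max_{t\le T}\|x_t^\star\|$. Then $X_T\le T^{1/\alpha+o(1)}$. If $\alpha<\infty$ and $J_q=[\frac54 2^q,\frac74 2^q]$, then almost surely
$$\max_{t\in J_q}\|x_t^\star\|\ge2^{q/\alpha-o(q)}.$$

*Proof.* We have $x_t^\star=\sum_{t'<t}\Phi_{t,t'+1}w_{t'}$. For $2\le a<\alpha$, Minkowski's inequality gives $\sup_t\mathbb E\|x^\star_t\|^a<\infty$. Markov's inequality and Borel–Cantelli give the upper bound.

For the lower bound, let $\Lambda=\max\{1,\max_i\|L_i\|\}$ and $H>1$. We claim that
$$p_H:=\max_i\mathbb P(\exists k:\|\Phi_{k,0}\|\ge H\mid\omega_0=i)\ge(\Lambda H)^{-\alpha}.\tag{A.1}$$
Restart the matrix product each time its norm reaches $H$, and let $N$ count the restarts. The strong Markov property gives $\mathbb P(N\ge j)\le p_H^j$. Submultiplicativity gives $\sup_k\|\Phi_{k,0}\|\le(\Lambda H)^{N+1}$.

If (A.1) failed, then $p_H(\Lambda H)^a<1$ for some $a>\alpha$, and so $\sup_km_k(a)<\infty$. Since $m_k(2)\to0$, Hölder's inequality would give $m_k(a')\to0$ for all $2<a'<a$. This contradicts the definition of $\alpha$.

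The probability that the product first reaches $H$ after time $q^2$ is at most $\sum_{k>q^2}m_k(2)\le C\varrho^{q^2}$. Take $H=2^{(1-\epsilon)q/\alpha}$ and divide $J_q$ into blocks of length $q^2+2$.

Consider a block starting at $t$, and condition on $\mathcal F_t$. With probability at least $\underline\pi$, the mode $\omega_{t+1}$ attains the maximum in (A.1). So for large $q$, with probability at least $cH^{-\alpha}$, there is a first $t'$ in the block with $\|\Phi_{t',t+1}\|\ge H$. Given all modes and all noise except $w_t$, the state $x^\star_{t'}$ is a fixed translate of $\Phi_{t',t+1}w_t$. Its norm is then at least $H$ with probability at least $0.3$.

Hence all blocks fail with probability at most $\exp(-c2^{\epsilon q}/q^2)$, which is summable. ∎

The final lemma allows an adapted disturbance $r_t$, which will represent model error.

**Lemma 5 (Comparison).** Let $\bar x_t,\bar u_t,r_t$ be adapted, with $\bar x_0=0$ and
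$$\bar x_{t+1}=A_{\omega_t}\bar x_t+B_{\omega_t}\bar u_t+r_t+w_t.$$
Let $\bar{\mathcal R}_T$ be the pathwise regret of $(\bar x,\bar u)$. Put $d_t=\bar x_t-x_t^\star$ and $v_t=\bar u_t-K_{\omega_t}\bar x_t$, and define
$$S_T=\sum_{t<T}\big(\|d_t\|^2_{Q_{\omega_t}}+\|\bar u_t-u_t^\star\|^2_{R_{\omega_t}}\big),\qquad U_T=1+\sum_{t\le T}\|d_t\|^2.$$

(a) Almost surely, for each $\epsilon>0$,
$$\bar{\mathcal R}_T=S_T+O\Big((X_T^2U_T)^{1/2+\epsilon}+X_T\sum_{t<T}\|r_t\|\Big).$$

(b) If $\sum_{t<T}(\|v_t\|^2+\|r_t\|^2)\le T^{a+o(1)}$ with $a\ge0$, then $S_T+U_T\le T^{a+o(1)}$.

*Proof.* The vector $d_{t+1}=L_{\omega_t}d_t+B_{\omega_t}v_t+r_t$ is $\mathcal F_t$-measurable. Put $D_t=x_t^{\star\top}P_{\omega_t}d_t$. Then $\mathbb E_tD_{t+1}=(L_{\omega_t}x_t^\star)^\top\varphi_{\omega_t}d_{t+1}$.

Expanding the cost gives $\bar{\mathcal R}_T=S_T+2\sum_{t<T}\lambda_{\omega_t}(x_t^\star,d_t,v_t)$. With $N_T=\sum_{t<T}(D_{t+1}-\mathbb E_tD_{t+1})$, identity (3.3) yields
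$$\bar{\mathcal R}_T=S_T+2N_T-2D_T+2\sum_{t<T}(L_{\omega_t}x_t^\star)^\top\varphi_{\omega_t}r_t.\tag{A.2}$$
The conditional variance of $D_{t+1}$ is at most $C(1+\|x_t^\star\|^2)\|d_{t+1}\|^2$. Thus $\langle N\rangle_T+D_T^2\le CX_T^2U_T$, and (F1) gives (a).

For (b), apply Lemma 2 to $d_t$ with $\chi=0$, and put $V_t=W_t/(t+1)^{a+\epsilon}$. Then
$$\mathbb E_tV_{t+1}\le V_t-(1-\varrho)V_t+C\frac{\|v_t\|^2+\|r_t\|^2}{(t+1)^{a+\epsilon}}.$$
The last term is almost surely summable, so (F2) gives $\sum V_t<\infty$. Hence $U_T=O(T^{a+\epsilon})$. The bound on $S_T$ follows from $\bar u_t-u_t^\star=K_{\omega_t}d_t+v_t$. ∎

### A.2 Proof of Proposition 1

Gains that stabilize $(A,B)$ also stabilize $(tA,tB)$ for $t\in[0,1]$. So $\Theta$ is connected, and a nonzero analytic function on it vanishes only on a null set.

**(a)** After clearing powers of $\det L_1$, each condition in Definition 2 says that an analytic function does not vanish. It suffices to satisfy each condition at one point. This is immediate for the rank conditions on $A_i$ and $B_i$.

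Take $B_{1:s}=0$, $A_2=aI$ and all other $A_i=0$, with $a^2\Pi_{22}<1$. This system is mean-square stable. It has $P_1=Q_1$ and $P_2\succeq Q_2/(1-a^2\Pi_{22})$. When $a^2\Pi_{22}$ is close to one, both $P_2-P_1$ and $\varphi_1-P_1$ are positive definite. This settles the case $p\ge n$.

For $p<n$, replace $A_1$ by a small diagonal matrix with distinct positive entries. Then $\varphi_1-P_1$ remains invertible, and $\Gamma$ has $2n$ distinct real eigenvalues. No eigenvector has a zero lower block, since $\varphi_1-P_1$ is invertible. Choose $b$ orthogonal to none of these lower blocks. By the eigenvector test, $(\Gamma,[0\ \ b^\top])$ is observable. By continuity, the required pair is observable for $B_1=\epsilon[b\ 0\cdots0]$ with small $\epsilon>0$.

**(b)** The $k$th power of the block matrix has blocks $\mathbb E[\Phi_{k,0}^{\otimes4}\mathbf 1_{\{\omega_k=j\}}\mid\omega_0=i]$. Its norm is comparable to $m_k(4)$, so $\rho_4=\lim_km_k(4)^{1/k}$. Thus $\rho_4<1$ if and only if $\alpha>4$.

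If $\rho_4\le1$, Hölder interpolation with $m_k(2)$ gives $\alpha\ge4$. Conversely, if $\alpha\ge4$, letting $a\uparrow4$ in $m_k(4)\le\Lambda^{(4-a)k}m_k(a)$ gives $\rho_4\le1$.

Both sets are open because $\rho_4$ is continuous. The system $A_{1:s}=0$ has $\rho_4=0$. The first system in (a) has $\rho_4\ge a^4\Pi_{22}>1$ when $a^2\Pi_{22}$ is close to one. Finally, write $G$ for the block matrix. On $\{\rho_4=1\}$ the analytic function $\det(I-G\otimes G)$ vanishes, while it equals one at $A_{1:s}=0$.

**(c)** If the joint spectral radius $\vartheta$ is below one, all sufficiently long products have norm below one. If $\vartheta>1$, then $m_k(a)\ge(\underline\pi\vartheta^a)^k\ge1$ for large $a$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

Apply Lemma 5 to the policy's own trajectory, with $r_t=0$. Since $d_{t+1}=A_{\omega_t}d_t+B_{\omega_t}(u_t-u_t^\star)$, we have
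$$U_T\le C(1+S_T),\qquad E_T\le CS_T.\tag{B.1}$$
By Young's inequality, the error term in Lemma 5(a) is at most $\frac12S_T+O(X_T^{2(1+2\epsilon)/(1-2\epsilon)})$. Lemma 4 then gives
$$\mathcal R_T\ge\tfrac12S_T-T^{2/\alpha+o(1)},\tag{B.2}$$
which proves the first claim.

If $E_T\le T^{\gamma+o(1)}$, then Lemma 5(b) gives $U_T\le T^{\gamma+o(1)}$. The second claim follows from Lemma 5(a) and $S_T\ge0$. ∎

For the statement in Section 6.2, suppose $\mathbb ES_T<\infty$; otherwise the expected cost is infinite. Taking expectations in (A.2) gives $\mathbb E\mathcal R_T\ge\mathbb ES_T-C\sqrt{1+\mathbb ES_T}\ge-C$.

### B.2 Proof of Theorem 2

By (B.2), it suffices to show that $S_T\ge T^{1/2-o(1)}$ for almost every system. Here $\Pi$ is fixed, and we identify $\theta$ with a point of $\Theta$. By a countable covering, it is enough to work near a point $\theta_0$ with $A_1\ne0$. Choose $\Delta\in\mathbb R^{n\times p}$ with $\|\Delta\|=1$ and $\Delta^\top\varphi_1L_1\ne0$ at $\theta_0$.

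**Step 1: Nearby systems with different gains.** Let $\psi_h(\theta)$ be obtained from $\theta$ by replacing $(A_1,B_1)$ with
$$(A_1-h\Delta K_1(\theta),\ B_1+h\Delta).$$
The gains $K(\theta)$ have the same closed loop and cost in both systems. Thus $P_i(\psi_h\theta)\preceq P_i(\theta)$ for both signs of $h$, with equality at $h=0$. The derivative of each $P_i$ therefore vanishes at $h=0$. Differentiating the second equation of (3.2) gives
$$\partial_hK_1(\psi_h\theta_0)\big|_{h=0}=-(R_1+B_1^\top\varphi_1B_1)^{-1}\Delta^\top\varphi_1L_1\ne0.$$

By the inverse function theorem, there are bounded neighborhoods $\mathcal U,\mathcal V$ of $\theta_0$ with the following properties for all small $h,h'$. The map $\psi_h$ sends $\mathcal U$ injectively into $\mathcal V$ with Jacobian at least $1/2$. Its local inverse is defined on $\mathcal V$, and
$$\|K_1(\psi_h^{-1}\theta)-K_1(\psi_{h'}^{-1}\theta)\|\ge c|h-h'|\qquad(\theta\in\mathcal V).\tag{B.3}$$
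The last bound holds because one entry of the $h$-derivative stays away from zero.

**Step 2: Disjoint events.** Fix $\epsilon\in(0,1/4)$. Let $\mathcal E_T(\theta)$ be the following event of the observed record:
$$\sum_{t<T:\,\omega_t=1}\|u_t-K_1(\theta)x_t\|^2\le T^{1/2-\epsilon},\qquad\sum_{t<T:\,\omega_t=1}x_tx_t^\top\succeq c_0(T-1)I.$$
If both $\mathcal E_T(\theta)$ and $\mathcal E_T(\theta')$ hold, then $\|K_1(\theta)-K_1(\theta')\|\le CT^{-1/4-\epsilon/2}$.

By (B.3), for large $T$ we can therefore choose a grid $\mathcal D\subset[0,T^{-1/4}]$ of at least $cT^{\epsilon/2}$ points with the following property. For every $\theta\in\mathcal V$, the events $\mathcal E_T(\psi_h^{-1}\theta)$, $h\in\mathcal D$, are disjoint.

**Step 3: Change of measure.** The drifts under $\psi_h\theta$ and $\theta$ differ by $\xi_t=h\Delta(u_t-K_1(\theta)x_t)\mathbf 1_{\{\omega_t=1\}}$. With $w_t$ the noise under $\theta$, the likelihood ratio up to time $T$ is
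$$Z=\frac{d\mathbb P_\theta}{d\mathbb P_{\psi_h\theta}}=\exp\Big(-\sum_{t<T}\xi_t^\top w_t-\tfrac12\sum_{t<T}\|\xi_t\|^2\Big)\exp\Big(\sum_{t<T}\|\xi_t\|^2\Big).$$
The first factor has $\mathbb P_\theta$-mean one. The second is at most $3$ on $\mathcal E=\mathcal E_T(\theta)$. By Cauchy–Schwarz,
$$\mathbb P_\theta(\mathcal E)^2\le\mathbb E_\theta[Z\mathbf 1_{\mathcal E}]\,\mathbb E_\theta[Z^{-1}\mathbf 1_{\mathcal E}]\le3\,\mathbb P_{\psi_h\theta}(\mathcal E).$$
Integrate over $\mathcal U$, change variables, and average over $h$:
$$\int_{\mathcal U}\mathbb P_\theta(\mathcal E_T(\theta))^2\,d\theta\le\frac6{|\mathcal D|}\int_{\mathcal V}\sum_{h\in\mathcal D}\mathbb P_\theta\big(\mathcal E_T(\psi_h^{-1}\theta)\big)\,d\theta\le CT^{-\epsilon/2}.$$
Hence $\sum_q\int_{\mathcal U}\mathbb P_\theta(\mathcal E_{2^q}(\theta))\,d\theta<\infty$. For almost every $\theta\in\mathcal U$, almost surely only finitely many of the events $\mathcal E_{2^q}(\theta)$ occur.

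**Step 4: Conclusion.** Suppose $S_T\le T^{1/2-2\epsilon}$ at a large time $T=2^q$. By (B.1), the first condition in $\mathcal E_T(\theta)$ holds. Also $\max_{t<T}\|x_t\|\le X_T+\sqrt{U_T}\le T$. By Lemma 3 and Borel–Cantelli, the second condition then holds too, apart from finitely many $q$.

Therefore $S_{2^q}>2^{q(1/2-2\epsilon)}$ for all large $q$. Since $S_T$ is nondecreasing, letting $\epsilon\to0$ along a sequence completes the proof. ∎

## Appendix C. Regret Analysis of Algorithm 1

### C.1 Proof of Lemma 1

Regularity is an open condition, so we may work in a compact neighborhood of regular models. There the matrices $L_i$ and $L_i^{-1}$ are bounded. Hence $C^{-1}\le\|y_{k+1}\|/\|y_k\|\le C$.

**Case $p\ge n$.** The choice of sign gives
$$f^\top\varphi_iy\ge1,\qquad|f^\top(P_1-P_2)y|\ge1/\underline\pi,\qquad\|f\|\le C/\|y\|.$$
All quantities here belong to the model in use. The numbers $\delta_j=f^\top(P_j-\varphi_i)y$ are bounded. They satisfy
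$$0=\sum_j\Pi_{ij}\delta_j\ge\min_j\delta_j+\underline\pi\,|\delta_1-\delta_2|,$$
so $\min_j\delta_j\le-1$.

The rule gives $e_{k+1}=Y_k^+f$. By (3.3),
$$g_{k+1}=Y_k-1-Y_k^+f^\top\varphi_iy\le-1,\qquad Y_{k+1}=Y_k+Y_k^+\delta_{i_{k+1}}.$$
The first relation is (c). The second gives $|Y_k|\le C^k$, from which (a) follows.

Once $Y_k\le0$, the value of $Y$ stays fixed and all later displacements are zero. While $Y_k>0$, at least one value of the next mode makes $Y_{k+1}\le0$. Every mode has conditional probability bounded below under the true chain, which proves (b).

**Case $p<n$.** Consider $2n$ steps in mode $1$, starting from a unit vector $y_0$ and $(e_0,g_0)=(0,0)$. We first show that the linear map from the inputs to $(e_{2n},g_{2n})$ is onto. Dropping the mode index, (3.3) gives
$$g_{2n}=\sum_{k=1}^{2n-1}y_k^\top(P-\varphi)e_k-y_{2n}^\top\varphi e_{2n}.$$
Suppose $\mu^\top e_{2n}+\mu_0g_{2n}=0$ for all inputs. Define
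$$\eta_{2n}=\mu-\mu_0\varphi y_{2n},\qquad\eta_k=L^\top\eta_{k+1}+\mu_0(P-\varphi)y_k\quad(1\le k<2n).$$
Summation by parts gives $\mu^\top e_{2n}+\mu_0g_{2n}=\sum_{k=1}^{2n}\eta_k^\top Bb_{k-1}$. So $B^\top\eta_k=0$ for $k=1,\dots,2n$.

The vectors $(\mu_0y_k,\eta_k)$ evolve by multiplication with $\Gamma$. Observability forces them to vanish. Since $y_1\ne0$, we get $\mu_0=0$ and then $\mu=0$. So the map is onto. By compactness, its least-norm right inverse is bounded uniformly over $y_0$ and the model.

Now put $Z_k=\|e_k\|+|g_k+1|/\|y_k\|$, so that $Z_0=1$. Dividing the cost coordinate by $\|y_k\|$ shows that a round starting at $k$ uses inputs of norm at most $CZ_k$. Whatever modes occur, $Z$ grows by at most a constant factor during that round. This proves (a).

A round spent entirely in mode $1$ ends at $(e,g)=(0,-1)$, and all later inputs are then zero. Each round after the first has this form with conditional probability at least $\underline\pi^{2n}$. This proves (b). ∎

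### C.2 Single Epoch Analysis

Put $\epsilon_q=q2^{-(1-\beta)q/2}$ and $\mathcal G_q=\{\|\hat\theta_q-\theta\|\le\epsilon_q\}$. Let $\mathcal H_q$ be the event that $\mathcal G_q$ holds and epoch $q$ is not aborted. For large $q$, on $\mathcal G_q$, Lemma 1 applies to $\hat\theta_q$ and $\|\hat K_i-K_i\|\le C\epsilon_q$.

**Lemma 6.** For large $q$, we have $\mathbb P(\mathcal H_q^c)\le C2^{-q}$ and
$$\mathbb E[\|x_t\|^2\mathbf 1_{\mathcal H_q}]\le C\qquad(t_q\le t\le t_{q+1}).\tag{C.1}$$

*Proof.* **A crude bound.** Set $z_t=0$ outside exploration. The abort rule ensures $\|u_t-K^{(0)}_{\omega_t}x_t\|\le Ct+\|z_t\|$ at all times. Lemma 2 for the initial closed loop gives $\mathbb E\|x_t\|^2\le C(1+t^2)$. The term $Ct$ is absent during exploration, so
$$\mathbb E\|x_{t_q}\|^2\le C\varrho^{q^2}4^q+C\le C.$$

**Estimation.** If $\beta=1/2$, we regress $x_{t+1}$ on $\zeta_t=(x_t,z_t)$, which estimates $(A_i+B_iK_i^{(0)},B_i)$. If $\beta=0$, we regress $x_{t+1}-B_iu_t$ on $\zeta_t=x_t$. In both cases $|I_q|\ge2^{(1-\beta)q}$.

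Each of the following holds except with probability $C2^{-q}$:

- By the crude bound, $\max_{t\in I_q}\|\zeta_t\|\le4^q$.
- By Lemma 3, each mode's Gram matrix is at least $c_0|I_q|I$.
- By (F3), the least-squares errors are at most $C\sqrt{q/|I_q|}$.
- By Azuma's inequality for the visit and transition counts, the same bound holds for $\hat\Pi-\Pi$.

Thus $\mathbb P(\mathcal G_q^c)\le C2^{-q}$.

**Control.** Let $\sigma$ be the abort time, with $\sigma=\infty$ if there is none. On $\mathcal G_q\cap\{\sigma>t\}$ we can write $x_{t+1}=L_{\omega_t}x_t+\xi_t+w_t$. By Lemma 1(a),
$$\|\xi_t\|^2\le\big(C\epsilon_q^2+C^{\ell_q}4^{-\sqrt q}\big)\sum_{t'=\max\{t_q,\,t-\ell_q\}}^t\|x_{t'}\|^2.$$
Take $W_t$ from Lemma 2 for $L_{1:s}$, and put $\bar W_t=\mathbb E[W_t\mathbf 1_{\mathcal G_q\cap\{\sigma\ge t\}}]$. Then
$$\bar W_{t+1}\le\varrho\bar W_t+C+o(1)\max_{t_q\le t'\le t}\bar W_{t'},$$
where $o(1)$ depends only on $q$. By induction, $\bar W_t\le C$ for $t_q\le t\le2^{q+1}$.

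On $\mathcal G_q$, an abort requires $\|x_{t'}\|\ge c2^q$ for some $t_q\le t'\le\sigma$. This has probability at most $C2^q4^{-q}$. Finally, Lemma 2 for the initial closed loop extends (C.1) through the next exploration phase. ∎

### C.3 Proof of Theorem 3

Each session at least doubles the threshold $H$, so epoch $q$ has at most $q$ sessions. Call a session *settled* if $e_{\ell_q}=0$ and $g_{\ell_q}\le-1$. Sessions start at stopping times. By Lemma 1(b), the probability that $\mathcal G_q$ holds and some session of epoch $q$ is unsettled is at most $Cqe^{-c\ell_q}$. This is summable in $q$.

By Borel–Cantelli, almost surely all large epochs have three properties: $\mathcal H_q$ holds, all sessions are settled, and $\|w_t\|\le q$ throughout. The remaining epochs contribute finite amounts to the sums below. Markov's inequality, (C.1) and Borel–Cantelli also give
$$\sum_{2^q\le t<2^{q+1}}\|x_t\|^2\le2^{q+o(q)},\qquad\sum_{2^q\le t<t_q}(\|x_t\|^2+\|z_t\|^2)\le2^{\beta q+o(q)}.\tag{C.2}$$

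**Step 1: Removing the bets.** For $t\in[\tau,\tau+\ell_q)$, put $\hat e_t=\kappa e_{t-\tau}$ and $\hat b_t=\kappa b_{t-\tau}$. Use this definition even if the epoch is aborted, and set both to zero outside sessions. Since $e_0=0$, the vector $\hat e_{t+1}$ is $\mathcal F_t$-measurable. Define
$$\bar x_t=x_t-\hat e_t,\qquad\bar u_t=u_t-\hat K_{\omega_t}\hat e_t-\hat b_t.$$
This pair satisfies the hypothesis of Lemma 5 with
$$r_t=A_{\omega_t}\hat e_t+B_{\omega_t}(\hat K_{\omega_t}\hat e_t+\hat b_t)-\hat e_{t+1}.$$

Because $C^{\ell_q}2^{-\sqrt q}\to0$, in large epochs we have
$$\|\hat e_t\|+\|\hat b_t\|\le\min\{\|x_\tau\|,2^{\gamma q/2}\}.\tag{C.3}$$
In a settled session, $\hat e_t$ follows the estimated dynamics at every step, including the last. Hence $\|r_t\|\le C\epsilon_q\|x_\tau\|$. Outside sessions $r_t=0$. An epoch has at most $q\ell_q$ session steps, so (C.2) gives
$$\sum_{t<T}\|r_t\|\le T^{\beta/2+o(1)}.$$

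In the control phase, $\bar u_t=\hat K_{\omega_t}\bar x_t$, so $\|v_t\|\le C\epsilon_q\|\bar x_t\|$. During exploration, $\|v_t\|\le C\|x_t\|+\|z_t\|$. By (C.2) and (C.3), we get $\sum_{t<T}\|v_t\|^2\le T^{\beta+o(1)}$. Lemmas 4 and 5 now yield
$$U_T\le T^{\beta+o(1)},\qquad\bar{\mathcal R}_T\le T^{\beta+o(1)}+T^{\beta/2+1/\alpha+o(1)}.\tag{C.4}$$
Also $u_t-K_{\omega_t}x_t=v_t+(\hat K_{\omega_t}-K_{\omega_t})\hat e_t+\hat b_t$. Together with (C.3), this proves $E_T\le T^{\gamma+o(1)}$.

**Step 2: The payoff of a session.** Let $\bar c_t$ be the cost of $(\bar x_t,\bar u_t)$. Outside sessions, $c_t=\bar c_t$. Within a session of a large epoch,
$$c_t-\bar c_t=2\hat\lambda_{\omega_t}(\bar x_t,\hat e_t,\hat b_t)+O(\kappa^2C^{\ell_q}),$$
where $\hat\lambda$ is (3.3) for the model $\hat\theta_q$.

We have $\bar x_\tau=x_\tau$ and $\bar x_{t+1}=(A_{\omega_t}+B_{\omega_t}\hat K_{\omega_t})\bar x_t+r_t+w_t$. Comparing this with (5.1), for $k\le\ell_q$,
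$$\big\|\bar x_{\tau+k}-\|x_\tau\|y_k\big\|\le C^{\ell_q}(\epsilon_q\|x_\tau\|+q)\le C^{\ell_q}q2^{-\sqrt q}\|x_\tau\|.\tag{C.5}$$
The last step uses $\|x_\tau\|\ge2^{\sqrt q}$. Since $\kappa\le2^{-\sqrt q}\|x_\tau\|$, summing gives
$$\sum_{t=\tau}^{\tau+k-1}(c_t-\bar c_t)=2\kappa\|x_\tau\|\big(g_k+O(C^{\ell_q}q2^{-\sqrt q})\big),\qquad k\le\ell_q.$$
The error term tends to zero with $q$. In large epochs, therefore:

- A completed session contributes at most $-\kappa\|x_\tau\|$.
- A partly completed session contributes at most $\|x_\tau\|^2$, by Lemma 1(a).
- If $p\ge n$, a partly completed session contributes at most zero, by Lemma 1(c).

**Step 3: Part (a).** Let $2/\alpha\le\beta$. For $\tau\le T$ we have $\|x_\tau\|=\|\bar x_\tau\|\le X_T+\sqrt{U_T}\le T^{\beta/2+o(1)}$. At most one session is unfinished at time $T$. So (C.4) and Step 2 give $\mathcal R_T\le T^{\beta+o(1)}$.

**Step 4: Part (b).** Let $2/\alpha>\beta$. By Lemma 4 and (C.4), each large epoch contains a time $t\in J_q$ with $\|\bar x_t\|\ge2^{q/\alpha-o(q)}$. There are two cases.

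- If $t$ belongs to a session, then $\|\bar x_t\|\le C^{\ell_q}\|x_\tau\|$ by (C.5).
- Otherwise $x_t=\bar x_t$ has norm below the current threshold $H$. This threshold must exceed its initial value, so it equals $2\|x_\tau\|$ for an earlier session of the epoch.

In either case, epoch $q$ has a session with $\|x_\tau\|\ge2^{q/\alpha-o(q)}$. For that session, $\kappa\|x_\tau\|\ge2^{\nu q-o(q)}$.

Take $T\notin\mathcal X$ in epoch $q+1$. By Step 2,
$$\mathcal R_T\le\bar{\mathcal R}_T+O(1)-2^{\nu q-o(q)}.$$
Since $\nu>\beta/2+1/\alpha>\beta$, the last term dominates the bound in (C.4). Thus $\mathcal R_T\le-T^{\nu-o(1)}$. Theorem 1 supplies the reverse inequality.

**Step 5: Exceptional times.** We have $|\mathcal X\cap[0,T]|\le\sum_{q\le\log_2T}q\ell_q=O(\log^3T)$. If $T\in\mathcal X$ lies in epoch $q$, then $\|x_\tau\|\ge2^{\sqrt q}$ for some $\tau\in(T-\ell_q,T]$ with $\tau\ge t_q$. By Lemma 6,
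$$\mathbb P(T\in\mathcal X)\le C2^{-q}+C\ell_q4^{-\sqrt q}\longrightarrow0.\qquad∎$$
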